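# A Short Proof of a Corrected Weak Maximum Principle for Nonsmooth Mixed Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, direct proof of a corrected form of the weak maximum principle of de Pinho and Silva for control problems with nonsmooth mixed inequality constraints. Their statement is false as printed, and we show by examples that none of our corrections can be omitted. The mixed constraints must be Lipschitz, uniformly in time, in the state and the set-constrained control. The direction in the constraint qualification must respect the control set. The adjoint inclusion must be convexified with respect to the constraint multiplier; it reduces to the printed one if the dynamics and constraint functions are smooth with at most one exception. No convexity assumption is needed. The proof applies Ekeland's principle to a single residual and quotes no necessary condition from control theory.**

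## I. INTRODUCTION

Constraints that couple the state to the control arise whenever the action available to a system depends on its configuration. When the data are only Lipschitz, multiplier rules for such problems are usually deduced from another nonsmooth maximum principle, whose proof carries much of the difficulty.

De Pinho and Silva [10] follow this route, with details in their work with Loewen [9]. They assume that an extended velocity set is convex, penalize the mixed constraint, apply a known Euler–Lagrange inclusion to a sequence of perturbed problems, and reach general endpoint constraints through three reformulations. Clarke and de Pinho [6] dispense with convexity by appealing to the stratified necessary conditions of Clarke's memoir [5]. Li and Ye [11], who also rely on [5], obtain explicit multipliers for nonsmooth inequality constraints. These last two papers treat more general constraints and include Weierstrass conditions, which we do not address.

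In this paper we prove the multiplier rule directly. We replace the state in the dynamics and constraints by an independent measurable function, and collect all the resulting defects in one Hilbert norm. At an Ekeland point of this norm the multipliers are the normalized defects, given by explicit formulas. A single pointwise comparison both bounds them and prevents them from vanishing in the limit. No auxiliary maximum principle, relaxation theorem or reduction of the endpoint constraints is needed.

The main theorem of [10], Theorem 4.1 there, cannot be proved as printed: Section IV-C gives counterexamples that satisfy all its hypotheses. We therefore add a hypothesis (H6), amend the adjoint inclusion, and keep the other conclusions. The counterexamples concern the statement in [10]; we make no claim about the wording of [9].

The ingredients have known sources. Decoupling the state by a quadratic penalty is due to Clarke [4]; see also [13]. Applying Ekeland's principle to a residual with a shifted cost goes back to [2], and the Hilbert norm version is used in [12]. The absence of convexity is not new either, in view of [6], [11]. Our contributions are the short argument combining these devices with the localization in Step 1 below, and the counterexamples.

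We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(0),x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t)) & \text{a.e.},\\
g(t,x(t),u(t),v(t))\le 0 & \text{a.e.},\\
v(t)\in V(t) & \text{a.e.},\\
(x(0),x(1))\in C.
\end{cases}
$$

Time runs over $[0,1]$. The state $x$ is absolutely continuous with values in $\mathbb R^n$, the control $w=(u,v)$ is measurable with values in $\mathbb R^k=\mathbb R^{k_u}\times\mathbb R^{k_v}$, and $g$ has components $g_1,\dots,g_m$, with $m\ge1$.

A pair $(x,w)$ satisfying the constraints is an *admissible process*. An admissible $(\bar x,\bar w)$ is a *weak minimizer* if, for some $\delta'>0$, it has least cost among the admissible processes with $|x-\bar x|$, $|u-\bar u|$ and $|v-\bar v|$ at most $\delta'$ a.e.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $d_A$ for the distance to a set $A$. Vector inequalities and the positive part $y_+$ are taken componentwise. Given $(\bar x,\bar w)$ and $\delta>0$, put

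$$T_\delta(t)=\bar x(t)+\delta B,\qquad U_\delta(t)=\bar u(t)+\delta B,$$

$$V_\delta(t)=V(t)\cap(\bar v(t)+\delta B),\qquad W_\delta(t)=U_\delta(t)\times V_\delta(t).$$

The limiting normal cone is $N_A$, the limiting subdifferential is $\partial$, and Clarke's subdifferential is $\partial^C=\operatorname{co}\partial$. Subdifferentials of $f$, $g_j$ and the Hamiltonian are always taken jointly in $(x,u,v)$. A multifunction has *measurable graph* if its graph is Lebesgue $\times$ Borel measurable.

We use the following facts about locally Lipschitz functions on Euclidean space [3], [13].

- Subgradients are bounded by the Lipschitz constant. The multifunctions $\partial F$, $\partial^CF$ and, for closed $A$, $N_A$ have closed graphs.
- If $y$ locally minimizes $F_1+F_2$ over a closed set $A$, then $0\in\partial F_1(y)+\partial F_2(y)+N_A(y)$. At an unconstrained local minimizer $y$ of $F$, we have $0\in\partial^CF(y)$.
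- For real $s_j$, we have $\partial^C(\sum s_jF_j)\subset\sum s_j\partial^CF_j$. Equality holds if all but at most one of the $F_j$ are strictly differentiable at the point.
- (Mean value theorem.) $F(y')-F(y)=\zeta\cdot(y'-y)$ for some $\zeta$ in $\partial^CF$ at a point of the segment $[y,y']$.
- If $F$ also depends measurably on $t$, and $y(\cdot)$ is measurable, then $t\mapsto\partial^CF(t,y(t))$ is a measurable multifunction with compact values.

We also use the elementary inequality

$$\tfrac12 b_+^2-\tfrac12a_+^2\le a_+(b-a)+\tfrac12(b-a)^2\qquad(a,b\in\mathbb R).\tag{1}$$

## III. AUXILIARY RESULTS

Three classical results complete our list of tools.

**Proposition 3.1 (Ekeland [7]).** *Let $(X,\Delta)$ be a complete metric space, let $\Phi:X\to[0,\infty)$ be continuous, and suppose $\Phi(e_0)\le\varepsilon^2$ with $\varepsilon>0$. Then some $e\in X$ satisfies $\Delta(e,e_0)\le\varepsilon$ and $\Phi(e')\ge\Phi(e)-\varepsilon\Delta(e',e)$ for all $e'\in X$.*

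**Proposition 3.2 (measurable selection [1, Ch. III]).** *If a multifunction $\Gamma$ from $[0,1]$ to a Euclidean space has measurable graph, then $\{t:\Gamma(t)\ne\emptyset\}$ is Lebesgue measurable and $\Gamma$ has a measurable selection on this set.*

**Proposition 3.3 (Dunford–Pettis and Mazur [8]).** *Let $y_i$ be measurable functions from $[0,1]$ to a Euclidean space, dominated by one integrable function. Then a subsequence converges weakly in $L^1$. Its limit lies, for a.e. $t$, in the convex hull of the cluster points of that subsequence at $t$.*

For the last assertion, Mazur's lemma gives convex combinations of tails that converge a.e. to the weak limit. At a.e. $t$, the tails eventually lie in any neighborhood of the compact set of cluster points, and the convex hull of this set is closed.

## IV. MAIN RESULT

### A. Hypotheses

The following hypotheses refer to $(\bar x,\bar w)$ and some $\delta>0$, and conditions involving $t$ are required a.e. We keep the labels of [10].

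**(H1)** The functions $f$ and $g$ are Lebesgue measurable in $t$. For some $L\in L^1$, both are Lipschitz in $(x,w)$ on $T_\delta(t)\times\mathbb R^k$ with constant $L(t)$.

**(H2)** The set $C$ is closed, and $l$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**(H4)** There are $K_1>0$ and a measurable $h=(h_u,h_v):[0,1]\to\mathbb R^k$ with $|h(t)|=1$ such that

$$\zeta\cdot(0,h(t))\ge K_1$$

for all $j$, all $(x,w)\in T_\delta(t)\times W_\delta(t)$ and all $\zeta\in\partial^Cg_j(t,x,w)$.

**(H5)** The multifunction $V$ has measurable graph, and $V_\delta(t)$ is closed.

Two further assumptions are made in [10], and we use neither. Hypothesis (H3) asks that $f$ and $g$ be integrable along $(\bar x,\bar w)$. Hypothesis (CC) asks for convexity of the sets

$$\{(f(t,x,w),\ \max_j g_j(t,x,w)_++s):\ w\in W_\delta(t),\ s\ge0\}.$$

We do need the following hypothesis, which is absent from [10].

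**(H6)** (a) There is a constant $M>0$ such that, for each $u\in U_\delta(t)$, the map $(x,v)\mapsto g(t,x,u,v)$ is Lipschitz on $T_\delta(t)\times(\bar v(t)+\delta B)$ with constant $M$.

(b) If $v\in V_\delta(t)$ and $0\le s\le\delta$, then $v-sh_v(t)\in V(t)$.

Part (a) holds if the Lipschitz constant of $g$ is bounded in $t$. Part (b) is automatic if $h_v=0$, that is, if (H4) is met using the free control alone.

### B. Weak maximum principle

Define $H(t,x,p,r,w)=p\cdot f(t,x,w)+r\cdot g(t,x,w)$.

**Theorem 4.1.** *Let $(\bar x,\bar w)$ be a weak minimizer for $(P)$, and assume (H1), (H2) and (H4)–(H6). Then there are an absolutely continuous $p:[0,1]\to\mathbb R^n$, integrable functions $\xi:[0,1]\to\mathbb R^{k_v}$ and $r:[0,1]\to\mathbb R^m$, and a scalar $\lambda\ge0$ such that*

$$\|p\|_\infty+\lambda>0,\tag{2}$$

$$\big((-\dot p(t),0,\xi(t)),\,r(t)\big)\in\operatorname{co}\big\{(\zeta,\rho):\ \rho\le0,\ \zeta\in\partial^CH(t,\bar x(t),p(t),\rho,\bar w(t))\big\}\quad\text{a.e.},\tag{3}$$

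$$\xi(t)\in L(t)\,\partial^Cd_{V_\delta(t)}(\bar v(t))\quad\text{a.e.},\tag{4}$$

$$r(t)\le0,\qquad r(t)\cdot g(t,\bar x(t),\bar w(t))=0\quad\text{a.e.},\tag{5}$$

$$(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\,\partial l(\bar x(0),\bar x(1)).\tag{6}$$

Conditions (2) and (4)–(6) are those of [10], where the function $\beta$ in the analogue of (4) may thus be taken equal to $L$. In place of (3), [10] asserts

$$(-\dot p(t),0,\xi(t))\in\partial^CH(t,\bar x(t),p(t),r(t),\bar w(t))\quad\text{a.e.}\tag{7}$$

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, its multipliers satisfy*

$$(-\dot p(t),0,\xi(t))\in\partial^C(p(t)\cdot f)+\sum_{j=1}^m r_j(t)\,\partial^Cg_j\quad\text{a.e.},\tag{8}$$

*with subdifferentials evaluated at $(t,\bar x(t),\bar w(t))$. They satisfy (7) if, for a.e. $t$, all but at most one of $f,g_1,\dots,g_m$ are strictly differentiable in $(x,w)$ at that point.*

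*Proof.* The pairs $(\zeta,\rho)$ with $\rho\le0$ and $\zeta\in\partial^C(p\cdot f)+\sum\rho_j\partial^Cg_j$ form a convex set, because each $\partial^Cg_j$ is convex and each $\rho_j$ has a fixed sign. (This use of the sign appears in [11].) By the sum rule, this set contains the right side of (3), which proves (8). In the stated special case the sum rule is an equality, giving (7). ∎

The number $m$ is arbitrary. The separate treatment of $m=1$ under an interiority assumption in [10] is therefore unnecessary here.

### C. Why the statement must be corrected

In the examples below $V(t)=\{0\}$, the reference process is zero, and $K_1=\delta=\delta'=1$. Hypotheses (H1)–(H5) are immediate. Since $f$ and $g$ are affine in $w$ and $W_\delta(t)$ is convex, (CC) also holds. Each example thus contradicts Theorem 4.1 of [10]. None of them is used in Section V.

**Example 4.3 (no part of (H6) can be omitted).** Let $n=1$ and $a(t)=(1-t)^{-1/2}$. Minimize $-x(1)$, with $x(0)=0$ and $x(1)$ free, for the following data.

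| | $f$ | $g$ | $h$ | Only failure of (H6) |
|---|---|---|---|---|
| (i) | $u$ | $x+v$ | $(0,1)$ | part (b) |
| (ii) | $u_1$ | $u_2+a(t)x$ | $(0,1,0)$ | part (a), in $x$ |
| (iii) | $a(t)u$ | $u+a(t)v$ | $(1,0)$ | part (a), in $v$ |

For admissible processes with $|u|\le1$, the constraint gives $x\le0$ in (i), $x(t)\le1/a(t)$ in (ii), and $\dot x\le0$ in (iii). Hence $x(1)\le0$ in every case, and zero is a weak minimizer.

The data are affine in $(x,w)$, so either of (3) and (7) reduces to the classical equations. Condition (6) gives $p(1)=\lambda$. In (i) and (ii), stationarity in $u$ gives $p\equiv0$. In (iii) we get $p\equiv\lambda$, $r=-\lambda a$ and $\xi=-\lambda a^2$, and integrability of $\xi$ forces $\lambda=0$. Thus (2) fails in all three cases.

**Example 4.4 ((7) can fail even under (H6)).** Define

$$\sigma(t,2^{-j})=8\cdot2^{-j}\cos(2^j\pi t),\qquad j=0,1,\dots$$

Extend $\sigma(t,\cdot)$ affinely between consecutive nodes, by zero on $(-\infty,0]$, and as a constant on $[1,\infty)$. It is Lipschitz with constant $24$. Minimize $x_2(1)-x_3(1)$ subject to $x_2(0)=0$, all other endpoint values being free, and

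$$\dot x=(u_1,u_2,0),\qquad \pm\big(x_1-\sigma(t,x_3)\big)-u_2\le0 .$$

Hypotheses (H4) and (H6) hold with $h=(0,-1,0)$.

Consider an admissible process with $|u|\le1$ and $x_3\equiv b$, where $|b|\le1$. Its cost is at least $\int_0^1|x_1-\sigma(t,b)|\,dt-b$, which is nonnegative if $b\le0$. If $2^{-j-1}\le b\le2^{-j}$, put

$$\tau(t)=\tfrac12\big(\cos(2^j\pi t)+\cos(2^{j+1}\pi t)\big).$$

Orthogonality, and integration by parts with $|\dot x_1|\le1$, give

$$\int_0^1\sigma(t,b)\tau\,dt=2b,\qquad \Big|\int_0^1x_1\tau\,dt\Big|\le\frac{2^{-j}+2^{-j-1}}{2\pi}\le b.$$

Since $|\tau|\le1$, the cost is again nonnegative. So zero is a weak minimizer.

Now suppose that (6) and (7) hold. Here

$$H=p_1u_1+(p_2-r_1-r_2)u_2+(r_1-r_2)\big(x_1-\sigma(t,x_3)\big).$$

The $u_1$ component of (7) gives $p_1\equiv0$, and the $x_1$ component then gives $r_1=r_2$ a.e. Hence $H$ does not depend on $x$, and $p$ is constant. But (6) requires $p_3(0)=0$ and $p(1)=(0,-\lambda,\lambda)$. Therefore $\lambda=0$ and $p\equiv0$, contrary to (2).

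## V. PROOF OF THEOREM 4.1

Translate the variables and subtract $\dot{\bar x}$ from $f$, so that $\bar x=0$, $\bar w=0$ and $f(t,0,0)=0$. We may also assume $l(0)=0$. Reduce $\delta$ so that $\delta\le\delta'$ and $l$ is Lipschitz on $\delta B$; this affects neither the hypotheses nor (4). By (H1) and (H4), $L\ge K_1>0$ a.e. We disregard the null set of times at which the hypotheses fail.

**Step 1: A neighborhood in which feasibility can be restored.**

Put $G=\max_jg_j$ and $\eta=\min\{\delta/2,\ K_1\delta/(2M)\}$, and define

$$\Omega(t)=\big\{(z,w)\in\eta B\times W_\delta(t):\ |w|+G(t,0,w)/K_1\le\delta/2\big\}.$$

These sets are closed and uniformly bounded, they contain $0$, and $\Omega$ has measurable graph. By (H6a), $G\le K_1\delta$ on $\Omega(t)$. Let $\kappa=1+(1+M)/K_1$.

*Claim. If $(z,w)\in\Omega(t)$ and $|x|\le\eta$, there is $w'$ such that*

$$(x,w')\in\Omega(t),\qquad g(t,x,w')\le0,\qquad |(x,w')-(z,w)|\le\kappa\,\big|\big(z-x,\ g(t,z,w)_+\big)\big|.\tag{9}$$

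Take $s=G(t,x,w)_+/K_1$ and $w'=w-sh(t)$. The estimate in (9) follows from $K_1s\le|g(t,z,w)_+|+M|z-x|$. The other two assertions are clear if $s=0$. If $s>0$, then

$$|w|+s\le|w|+\big(G(t,0,w)+M\eta\big)/K_1\le\delta,$$

so the segment $[w,w']$ lies in $W_\delta(t)$ by (H6b). The mean value theorem and (H4), applied to each $g_j$, give

$$G(t,y,w')\le G(t,y,w)-K_1s\qquad(|y|\le\eta).$$

Taking $y=x$ shows that $g(t,x,w')\le0$. Taking $y=0$ and using $|w'|\le|w|+s$ shows that $(x,w')\in\Omega(t)$. This proves the claim.

**Step 2: The residual and the multipliers.**

Let $X$ consist of the pairs $e=(\omega,c)$, where $\omega=(z,w)$ is a measurable selection of $\Omega$, taken modulo null sets, and $c=(c_0,c_1)\in C\cap\delta B$. It is complete under the metric

$$\Delta(e,e')=|c-c'|+\int_0^1L\,|\omega-\omega'|\,dt.$$

To each $e$ associate the arc

$$x(t)=c_0+\int_0^tf(s,\omega(s))\,ds.$$

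By (H1), the arcs of $e$ and $e'$ satisfy $\|x-x'\|_\infty\le\Delta(e,e')$.

Fix $0<\varepsilon<\eta$ and define $\Phi\ge0$ on $X$ by

$$\Phi(e)^2=(l(c)+\varepsilon^2)_+^2+|x(1)-c_1|^2+\int_0^1L\big(|z-x|^2+|g(t,\omega)_+|^2\big)\,dt.$$

Since $g_+$ is uniformly bounded on $\Omega$, dominated convergence shows that $\Phi$ is finite and continuous. Also $\Phi(0)=\varepsilon^2$. Moreover $\Phi$ never vanishes: if $\Phi(e)=0$, then $z=x$ a.e., and $(x,w)$ is an admissible process within $\delta$ of the minimizer with cost at most $-\varepsilon^2$.

Let $e=(\omega,c)$ be given by Proposition 3.1 with $e_0=0$. Let $x$ be its arc, and put $\phi=\Phi(e)>0$. Then $\Delta(e,0)\le\varepsilon$, so $\|x\|_\infty\le\varepsilon$ and $|c|\le\varepsilon$. For all $e'\in X$,

$$\frac{\Phi(e')^2-\phi^2}{2\phi}\ \ge\ \Phi(e')-\phi\ \ge\ -\varepsilon\Delta(e',e).\tag{10}$$

Define $\lambda$, $p$ and $r$ by

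$$\lambda=\frac{(l(c)+\varepsilon^2)_+}{\phi},\qquad p(1)=\frac{c_1-x(1)}{\phi},\qquad \dot p=\frac{L\,(x-z)}{\phi},\qquad r=-\frac{L\,g(t,\omega)_+}{\phi}.$$

The definition of $\phi$ then reads

$$\lambda^2+|p(1)|^2+\int_0^1\frac{|\dot p|^2+|r|^2}{L}\,dt=1.\tag{11}$$

In particular $\lambda\le1$ and, by the Cauchy–Schwarz inequality, $\|p\|_\infty\le1+\|L\|_1^{1/2}$.

**Step 3: Reduction to finite dimensions.**

Let $e'\in X$ have arc $x'$, and write $y=x'-x$ and $\Delta=\Delta(e',e)$. We have $\|y\|_\infty\le\Delta$ and $\int L|z'-z|\le\Delta$. Expanding the squares therefore gives

$$\frac{|x'(1)-c_1'|^2-|x(1)-c_1|^2}{2\phi}=p(1)\cdot\big(c_1'-c_1-y(1)\big)+O(\Delta^2),$$

$$\int_0^1L\,\frac{|z'-x'|^2-|z'-x|^2}{2\phi}\,dt=\int_0^1\dot p\cdot y\,dt+O(\Delta^2),$$

with constants independent of $e'$. Integration by parts gives

$$\int_0^1\dot p\cdot y\,dt-p(1)\cdot y(1)=-p(0)\cdot(c_0'-c_0)-\int_0^1p\cdot\big(f(t,\omega')-f(t,\omega)\big)\,dt.$$

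Thus (10) implies, for some constant $K_\varepsilon$ and all $e'\in X$,

$$\theta(c')-\theta(c)+\int_0^1\big(\Psi(t,\omega')-\Psi(t,\omega)\big)\,dt+\varepsilon\Delta+K_\varepsilon\Delta^2\ge0,\tag{12}$$

where

$$\theta(c')=\frac{(l(c')+\varepsilon^2)_+^2}{2\phi}-p(0)\cdot c_0'+p(1)\cdot c_1',$$

$$\Psi(t,z',w')=-p(t)\cdot f(t,z',w')+\frac{L(t)}{2\phi}\big(|z'-x(t)|^2+|g(t,z',w')_+|^2\big).$$

First take $\omega'=\omega$ in (12). By (1) and $|c|<\delta$, the point $c$ locally minimizes

$$c'\mapsto\lambda l(c')-p(0)\cdot c_0'+p(1)\cdot c_1'+2\varepsilon|c'-c|$$

over $C$; the extra $\varepsilon$ absorbs the quadratic terms. Hence

$$(p(0),-p(1))\in\lambda\,\partial l(c)+N_C(c)+2\varepsilon B.\tag{13}$$

Next we show that, for a.e. $t$,

$$\Psi(t,\omega(t))\le\Psi(t,b)+\varepsilon L(t)\,|b-\omega(t)|\qquad\text{for all }b\in\Omega(t).\tag{14}$$

Otherwise Proposition 3.2 provides $\gamma>0$, a set of positive measure, and a measurable selection $b(t)\in\Omega(t)$ on that set which violates (14) by at least $\gamma L(t)$. Let $E$ be a subset with $\mu=\int_EL\,dt>0$ small. In (12) take $c'=c$, with $\omega'=b$ on $E$ and $\omega'=\omega$ elsewhere. Since $\Omega$ is uniformly bounded, $\Delta=O(\mu)$. We obtain $0\le-\gamma\mu+O(\mu^2)$, which is false for small $\mu$.

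**Step 4: Bounds and the adjoint inclusion.**

Fix a time at which (14) holds, and put $R=|(z-x,\ g(t,\omega)_+)|$. Insert in (14) the point $b=(x(t),w')$ given by (9). The quadratic terms of $\Psi$ vanish at $b$, so

$$\frac{L R^2}{2\phi}\le L\,(|p|+\varepsilon)\,\kappa R.$$

Since $|(\dot p,r)|=LR/\phi$, this says that

$$|(\dot p(t),r(t))|\le2\kappa L(t)\,(|p(t)|+\varepsilon)\quad\text{a.e.}\tag{15}$$

Substitution in (11) gives

$$1\le\lambda^2+\big(1+4\kappa^2\|L\|_1\big)\big(\|p\|_\infty+\varepsilon\big)^2.\tag{16}$$

By (15) and the bound on $\|p\|_\infty$, there is also a constant $K_2$, independent of $\varepsilon$, such that

$$|(\dot p,r)|\le K_2L,\qquad L|p|+M|r|+2\varepsilon L\le K_2L\quad\text{a.e.}\tag{17}$$

Call $t$ *interior* if

$$|z(t)|<\eta,\qquad |w(t)|<\delta,\qquad |w(t)|+G(t,0,w(t))/K_1<\delta/2.$$

At such a time, the only constraint in $\Omega(t)$ near $\omega(t)$ is $v'\in V_\delta(t)$. In (14), apply (1) to each $g_j$ and expand $|z'-x|^2$ about $z$. This shows that $\omega(t)$ locally minimizes

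$$F(z',w')=-H(t,z',p(t),r(t),w')-\dot p(t)\cdot z'+2\varepsilon L(t)\,|(z',w')-\omega(t)|$$

subject to $v'\in V_\delta(t)$.

By (H1), (H6a) and (17), $F$ is Lipschitz in $v'$ near $\omega(t)$ with constant $K_2L(t)$. Comparing $v'$ with a nearest point of $V_\delta(t)$, we see that $\omega(t)$ is an unconstrained local minimizer of $F+K_2L(t)\,d_{V_\delta(t)}(v')$. The sum rule now gives $\xi(t)$ with

$$\begin{aligned}
(-\dot p(t),0,\xi(t))&\in\partial^CH(t,z(t),p(t),r(t),w(t))+2\varepsilon L(t)B,\\
\xi(t)&\in K_2L(t)\,\partial^Cd_{V_\delta(t)}(v(t)).
\end{aligned}\tag{18}$$

By Proposition 3.2 we may choose $\xi$ measurably on the interior times. Set $\xi=0$ at the other times. Then $|\xi|\le K_2L$.

**Step 5: Passage to the limit.**

Take $\varepsilon_i=2^{-i}\eta$ for $i\ge1$, and attach the index $i$ to the objects constructed above. Then $c_i\to0$. Also $\sum_i\int L|\omega_i|\,dt<\infty$, so $\omega_i(t)\to0$ a.e. Since $G(t,0,0)\le0$, almost every $t$ is interior for all large $i$.

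By (17), the Arzelà–Ascoli theorem and Proposition 3.3, along a subsequence we have $\lambda_i\to\lambda$, $p_i\to p$ uniformly with $p$ absolutely continuous, and

$$(\dot p_i,\xi_i,r_i)\to(\dot p,\xi,r)\quad\text{weakly in }L^1.$$

In the limit, (16) gives (2) and (13) gives (6).

For a.e. $t$, consider any cluster point $(q,\nu,\rho)$ of $(\dot p_i(t),\xi_i(t),r_i(t))$. Replacing $(p_i(t),r_i(t))$ by $(p(t),\rho)$ in $H$ changes $H$ by a function whose Lipschitz constant tends to zero along the relevant subsequence. Hence (18), the sum rule and the closed graph property give

$$(-q,0,\nu)\in\partial^CH(t,0,p(t),\rho,0),\qquad \nu\in K_2L(t)\,\partial^Cd_{V_\delta(t)}(0).$$

By the definition of $r_i$, we have $\rho\le0$. If $g_j(t,0,0)<0$, the $j$th component of $r_i(t)$ vanishes for large $i$, so $\rho\cdot g(t,0,0)=0$.

By Proposition 3.3, $(\dot p(t),\xi(t),r(t))$ is a convex combination of such cluster points. This proves (3) and (5), and proves (4) with $K_2L$ in place of $L$. Dividing $(\lambda,p,\xi,r)$ by $K_2$ gives (4) and preserves the other conditions. ∎
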